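\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}

\title{\bf Sharp inequalities for self-normalized martingales with i.i.d.\ regressors and feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{120mm}
{\bf\small Abstract}.\hskip 2mm {\small
Self-normalized martingale inequalities are often applied to a linear regression whose regressors are i.i.d.\ but may depend on earlier noise. The known bounds pay for this dependence with a window on the normalizer or with a H\"older exponent. We determine which of these costs is necessary. The window can be removed. For sub-Gaussian noise, the two-sided tail of the studentized error is at most $(\sqrt{8/\pi}+o(1))\,x(\ln x)^2e^{-x^2/2}$, uniformly in the sample size and in the law of the regressors, and this is exact, constant included. The H\"older exponent cannot be removed, because it gives the exact worst-case large deviation rate. We deduce that the exponent in Zhang's Dzhaparidze--van Zanten type inequality is optimal.}
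\end{minipage}
\end{center}

\section{Introduction}

Consider the regression $X_k=\theta\phi_k+\varepsilon_k$, $k\ge1$, and write
\[
S_n=\sum_{k=1}^n\phi_k\varepsilon_k,\qquad V_n=\sum_{k=1}^n\phi_k^2 .
\]
With the convention $0/0=0$, the error of the least-squares estimator is $S_n/V_n$, and its studentized form is $S_n/\sqrt{V_n}$. Suppose that the noise is i.i.d.\ and sub-Gaussian:
\begin{equation}\label{subg}
\EE e^{t\varepsilon_k}\le e^{t^2/2},\qquad t\in\mathbb{R}.
\end{equation}
If the regressors are independent of the noise, conditioning on them gives, for $x>0$,
\begin{equation}\label{exo}
\PP\Big(\frac{S_n}{V_n}\ge x\Big)\le \EE e^{-x^2V_n/2},\qquad
\PP\Big(\frac{|S_n|}{\sqrt{V_n}}\ge x\Big)\le 2e^{-x^2/2}.
\end{equation}

When the regressors are only predictable, the available bounds are weaker. Extending an inequality of de la Pe\~na \cite{D99}, in which $p=2$, Bercu and Touati \cite[(4.6)]{BT08} proved that
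\begin{equation}\label{BT}
\PP\Big(\frac{S_n}{V_n}\ge x\Big)\le \inf_{p>1}\big(\EE e^{-(p-1)x^2V_n/2}\big)^{1/p}.
\end{equation}
Zhang \cite{Z20} obtained a version for any martingale $S$ with square integrable differences $\xi_i$. It uses a normalizer modelled on that of Dzhaparidze and van Zanten \cite{DV01},
\[
B_n(y)=\sum_{i=1}^n\big(\xi_i^21_{\{\xi_i>y\}}+\EE[\xi_i^21_{\{\xi_i\le y\}}|\mathfrak F_{i-1}]\big),
\]
and gives, with $f(x,y)=y^{-2}\big((1+xy)\ln(1+xy)-xy\big)$,
\begin{equation}\label{Zh}
\PP\Big(\frac{S_n}{B_n(y)}\ge x\Big)\le \inf_{p>1}\big(\EE e^{-(p-1)f(x,y)B_n(y)}\big)^{1/p}.
\end{equation}
In both inequalities the parameter $p$ comes from H\"older's inequality.

For the studentized error, the peeling argument of Liptser and Spokoiny \cite{LS00}, in the form used in \cite{FW19,Z20}, gives for $b>0$ and $M\ge1$
\begin{equation}\label{window}
\PP\Big(\frac{|S_n|}{\sqrt{V_n}}\ge x,\ b\le\sqrt{V_n}\le bM\Big)\le 2\sqrt e\,\big(1+2(1+x)\ln M\big)e^{-x^2/2}.
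\end{equation}
The method of mixtures \cite{RS70,DKL04} avoids the window $[b,bM]$, but needs a reference scale such as $\EE V_n$. Recently, Chen, Qian, Rakhlin and Zhivotovskiy \cite{CQRZ26} proved the scale-free bound $\EE e^{S_n^2/(4V_n)}\le \sqrt e\,n$ for Rademacher noise and regressors that are functions of the past signs. Some dependence on $M$ or $n$ is unavoidable for general predictable regressors. Indeed, by the law of the iterated logarithm, one can take $\phi_k=1$ until the level $x$ is reached and $\phi_k=0$ afterwards.

The regression model of \cite[Section 5.1]{BT08} and \cite[Section 3.2]{Z20} lies between these two situations. Its regressors are assumed to be i.i.d., and each noise variable is independent of the past. Nothing prevents a regressor from depending on earlier noise. Can feedback that leaves the regressors exactly i.i.d.\ produce the losses in (\ref{BT}) and (\ref{window})?

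We answer this question for both inequalities. In (\ref{window}) the window can be dropped, with no assumption on the law of the regressors, and we find the exact asymptotics of the worst-case tail. In contrast, (\ref{BT}) is attained up to a polynomial factor.

The closest precedent that we know for the second result is due to Yu and Tan \cite{YT19} and Yu \cite{Y19}. They studied unrestricted couplings of two i.i.d.\ sequences and found a rate given by the larger of the two marginal relative entropies. Our couplings must be built sequentially, and a conditional entropy takes the place of one of the marginal ones.

Section 2 states the results, Section 3 gives three applications, and Section 4 contains the proofs.

\section{Main Result}

Let $\mu$ and $\gamma$ be probability laws. We call $(\phi_k,\varepsilon_k)_{k\ge1}$ a \emph{$(\mu,\gamma)$-scheme} if
\begin{enumerate}
\item[(i)] $\phi_1,\phi_2,\ldots$ are i.i.d.\ real random variables with law $\mu$;
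\item[(ii)] each $\varepsilon_k$ has law $\gamma$ and is independent of $(\phi_1,\varepsilon_1,\ldots,\phi_{k-1},\varepsilon_{k-1},\phi_k)$.
\end{enumerate}
This is the model of \cite{BT08,Z20}, with the index of the regressors shifted by one. We list the current regressor in (ii) because the martingale arguments require it.

Our first theorem removes the window. Let $\Phi$ be the standard normal distribution function, and put
\[
\kappa(x)=(1-e^{-x^2/2})^2\big(2\Phi(x/2)-1\big).
\]
This function increases to $1$ as $x\to\infty$.

\begin{theorem}\label{upper}
Assume (\ref{subg}). For every $\mu$, every $(\mu,\gamma)$-scheme, and all $n\ge1$ and $x\ge2$,
\begin{equation}\label{main}
\PP\Big(\frac{|S_n|}{\sqrt{V_n}}\ge x\Big)\le \sqrt{\frac8\pi}\;\frac{x(\ln x+2)^2}{\kappa(x)}\,e^{-x^2/2}.
\end{equation}
For $x\ge3$ the right-hand side is at most $2x(\ln x+2)^2e^{-x^2/2}$.
\end{theorem}

Both the factor $x(\ln x)^2$ and the constant are optimal.

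\begin{theorem}\label{sharp}
Let $\gamma=N(0,1)$. As $x\to\infty$,
\[
\sup\,\PP\Big(\frac{|S_n|}{\sqrt{V_n}}\ge x\Big)\sim\sqrt{\frac8\pi}\;x(\ln x)^2e^{-x^2/2},
\]
where the supremum is over all $n$, all $\mu$ and all $(\mu,\gamma)$-schemes.
\end{theorem}

Without feedback this statistic is standard normal, given $V_n>0$. Feedback can therefore multiply its tail by $(2+o(1))x^2(\ln x)^2$, and by no more. In our extremal examples $n$ and $\mu$ depend on $x$. One logarithm counts the records of the sequence $(|\phi_k|)$. The other comes from the range of noise values that can be exploited at each record.

We turn to the H\"older exponent. Here we allow $\gamma$ to be any law on $\mathbb R^d$, and we consider sums of a real Borel function $g(\phi_k,\varepsilon_k)$. The least-squares estimator corresponds to $g(u,e)=ue-xu^2$. Define
\[
G_\lambda(u)=\int \exp\{\lambda g(u,e)\}\,\gamma(de),\qquad
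I=\sup_{\lambda\ge0,\ p>1}\Big(-\frac1p\ln\int G_\lambda^{\,p-1}d\mu\Big).
\]
Let $H(\cdot|\cdot)$ denote relative entropy. For a law $Q$ on $\mathbb R\times\mathbb R^d$ with first marginal $\nu$, put
\[
H_1(Q)=H(\nu|\mu),\qquad H_2(Q)=H(Q|\nu\otimes\gamma).
\]
Let $\mathcal C$ be the set of those $Q$ for which $\nu$ has a bounded density with respect to $\mu$, $H_2(Q)<\infty$ and $g\in L^1(Q)$.

\begin{theorem}\label{cramer}
Assume that $(\mu\otimes\gamma)(g>0)>0$. Every $(\mu,\gamma)$-scheme satisfies
\begin{equation}\label{holder}
\PP\Big(\sum_{k=1}^ng(\phi_k,\varepsilon_k)\ge0\Big)\le e^{-nI},\qquad n\ge1,
\end{equation}
and there is a $(\mu,\gamma)$-scheme for which the left-hand side equals $e^{-nI+o(n)}$. Moreover,
\begin{equation}\label{var}
I=\inf\Big\{\max\big(H_1(Q),H_2(Q)\big):\ Q\in\mathcal C,\ \int g\,dQ>0\Big\}.
\end{equation}
\end{theorem}

Inequality (\ref{holder}) follows from the argument of \cite{BT08}. The new assertions are its sharpness and formula (\ref{var}). Without feedback, Cram\'er's theorem gives the rate $I_0=\sup_{\lambda\ge0}(-\ln\int G_\lambda\, d\mu)$, whose entropy formula has $H_1+H_2$ in place of the maximum. Thus $I_0/2\le I\le I_0$. The reason for the maximum is that feedback lets one rare event serve twice: atypical noise is used to trigger atypical regressors.

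For Gaussian noise we can say more than the exponential rate.

\begin{theorem}\label{poly}
Let $\gamma=N(0,1)$, $\mu(\{0\})=0$ and $x>0$. There are a $(\mu,\gamma)$-scheme and a constant $c>0$ such that, for all large $n$,
\[
\PP\Big(\frac{S_n}{V_n}\ge x\Big)\ge \frac{c}{n^2}\,\inf_{p>1}\big(\EE e^{-(p-1)x^2V_n/2}\big)^{1/p}.
\]
\end{theorem}

We have not determined the best power of $n$ here.

\section{Application}

\subsection{Student's $t$-statistic}

Let $T_n$ be Student's statistic of $\xi_1,\ldots,\xi_n$. By Efron's identity \cite{E69}, $|T_n|\ge x$ holds exactly when
\[
\frac{|\sum_{k=1}^n\xi_k|}{(\sum_{k=1}^n\xi_k^2)^{1/2}}\ge x_n:=x\Big(\frac{n}{n+x^2-1}\Big)^{1/2}.
\]
If $\xi_k$ is conditionally symmetric given the past, its sign is fair and independent of the past and of $|\xi_k|$. (Toss a coin when $\xi_k=0$.) Theorem \ref{upper} with $\phi_k=|\xi_k|$ then gives the following bound, which needs no window and no moments.

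\begin{theorem}
Suppose that the $\xi_k$ are conditionally symmetric and that the $|\xi_k|$ are i.i.d. If $x_n\ge3$, then
\[
\PP(|T_n|\ge x)\le 2x_n(\ln x_n+2)^2e^{-x_n^2/2}.
\]
\end{theorem}

\subsection{Linear Regressions}

Let $\hat\theta_n$ be the least-squares estimator. Under (\ref{subg}), Theorem \ref{upper} bounds the error probability of the interval $\hat\theta_n\pm x/\sqrt{V_n}$ without any knowledge of $\mu$.

Now take $\mu=\gamma=N(0,1)$. Without feedback, $\PP(\hat\theta_n-\theta\ge x)$ decays at the rate $I_0=\frac12\ln(1+x^2)$. By (\ref{BT}) and Theorem \ref{poly}, the worst rate with feedback is
\[
I=\sup_{p>1}\frac{\ln(1+(p-1)x^2)}{2p}=\frac{x^2}{2(1+y_x)},
\]
where $y_x>0$ solves $(1+y)\ln(1+y)-y=x^2$. The same exponent appears in the upper bound for autoregressions in \cite[Corollary 5.2]{BT08}. At $x=1$ we get $I=1/(2e)\approx0.184$, whereas $I_0\approx0.347$. When $(1+x^2)\ln(1+x^2)=2x^2$, that is, $x^2\approx3.92$, the optimal $p$ is $2$ and $I=I_0/2$. So feedback can halve the rate even when both sequences are i.i.d.\ standard normal.

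For noise bounded from above we obtain the optimal one-sided form of \cite[Theorem 3.2]{Z20}.

\begin{theorem}\label{bdd}
Consider a scheme with $\phi_k>0$, $\varepsilon_k\le y$, $\EE\varepsilon_k=0$ and $\EE\varepsilon_k^2=\sigma^2>0$. For $x>0$ put
\[
G^*_\lambda(u)=e^{-\lambda xu^2}\,\frac{\sigma^2e^{\lambda uy}+y^2e^{-\lambda u\sigma^2/y}}{\sigma^2+y^2}.
\]
Then
\[
\PP(\hat\theta_n-\theta\ge x)\le\inf_{\lambda\ge0,\ p>1}\big(\EE\,G^*_\lambda(\phi_1)^{p-1}\big)^{n/p}.
\]
For every law of the regressors with $\PP(x\phi_1<y)>0$, some such scheme attains this bound up to a factor $e^{o(n)}$.
\end{theorem}

The statement in \cite{Z20} covers both tails, but the restriction to one tail is needed. If $\phi_k=1$ and the noise has a polynomial left tail, then $\PP(\hat\theta_n-\theta\le-x)$ does not decay exponentially.

\subsection{The Dzhaparidze--van Zanten type inequality}

The exponent in (\ref{Zh}) cannot be improved, even when the normalizer is a random walk with a prescribed step distribution.

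\begin{theorem}\label{dvz}
Let $x,y,\delta>0$, and let $\mu$ be a law on a bounded subset of $(0,\infty)$. There are an integer $m$ and a martingale $S$ with differences at most $y$ such that the variables $B_{km}(y)-B_{(k-1)m}(y)$, $k\ge1$, are i.i.d.\ with law $\mu$ and, for all large $n$,
\[
\PP\Big(\frac{S_{nm}}{B_{nm}(y)}\ge x\Big)\ge e^{-\delta n}\inf_{p>1}\big(\EE e^{-(p-1)f(x,y)B_{nm}(y)}\big)^{1/p}.
\]
\end{theorem}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{upper}}

We use the method of mixtures \cite{RS70,DKL04}, with the scale-invariant measure $d\lambda/\lambda$ and a predictable cutoff. Put
\[
D=1+\ln x,\qquad \omega(y)=\min\{\tfrac12\ln(1+y),D\}.
\]
For $0\le\rho\le1$,
\begin{equation}\label{frull}
\int_0^{2x}\big(e^{-\rho^2t^2/2}-e^{-t^2/2}\big)\frac{dt}{t}\le\min\{\ln(1/\rho),D\}.
\end{equation}
The first bound is Frullani's integral over $(0,\infty)$. For the second, split the integral at $t=1$ to get $\frac14+\ln(2x)\le D$.

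Fix $v>0$ such that
\begin{equation}\label{v}
\psi(v):=n\,\EE\big(1-e^{-\phi_1^2/v}\big)\le x^2 .
\end{equation}
Set $v_k=\max(V_k,v)$ and
\[
F_k=\int_0^{2x/\sqrt{v_k}}\Big(\cosh(\lambda S_k)e^{-\lambda^2V_k/2}-e^{-\lambda^2v_k/2}\Big)\frac{d\lambda}{\lambda}.
\]
The integrand is nonnegative, and $F_0\le D$ by (\ref{frull}). Let $\mathfrak G_k$ be the $\sigma$-field generated by $\phi_1,\ldots,\phi_k$ and $\varepsilon_1,\ldots,\varepsilon_{k-1}$. By (\ref{subg}),
\[
\EE\big[\cosh(\lambda S_k)e^{-\lambda^2V_k/2}\,\big|\,\mathfrak G_k\big]\le\cosh(\lambda S_{k-1})e^{-\lambda^2V_{k-1}/2}.
\]
Since $v_k$ is $\mathfrak G_k$-measurable and $v_{k-1}\le v_k\le v_{k-1}+\phi_k^2$, Tonelli's theorem and (\ref{frull}) give
\begin{align*}
\EE[F_k|\mathfrak G_k]&\le F_{k-1}+\int_0^{2x/\sqrt{v_k}}\big(e^{-\lambda^2v_{k-1}/2}-e^{-\lambda^2v_k/2}\big)\frac{d\lambda}{\lambda}\\
&\le F_{k-1}+\omega(\phi_k^2/v_{k-1}).
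\end{align*}
Hence
\begin{equation}\label{Fsum}
\EE F_n\le D+\sum_{k=1}^n\EE\,\omega(\phi_k^2/v_{k-1}).
\end{equation}
The right-hand side involves the regressors only, so it is not affected by feedback.

Consider first the terms with $k\le n/x^2$. We have
\[
\omega(y)\le\min(y/2,D)\le (D+1)\frac{y}{1+y}\le(D+1)(1-e^{-y}).
\]
By (\ref{v}) and $v_{k-1}\ge v$, these terms add up to at most $D+1$.

For the other terms we use exchangeability. Fix $k$, and let $q_i=\phi_i^2/V_k$ for $i\le k$. Put $\chi(q)=\min\{-\frac12\ln(1-q),D\}$, so that $\omega(\phi_k^2/v_{k-1})\le\chi(q_k)$. At most one $q_i$ exceeds $1/2$, and $\chi(q)\le q$ for $q\le1/2$. Therefore $\sum_{i\le k}\chi(q_i)\le D+1$, and $\EE\chi(q_k)\le(D+1)/k$. As $\sum_{n/x^2<k\le n}1/k\le1+2\ln x$, inequality (\ref{Fsum}) yields
\begin{equation}\label{EF}
\EE F_n\le D+(D+1)(2+2\ln x)\le2(\ln x+2)^2-1 .
\end{equation}

On the event $\{V_n\ge v,\ |S_n|\ge x\sqrt{V_n}\}$,
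\begin{align*}
F_n&\ge\int_{x/2}^{3x/2}(\cosh(tx)-1)e^{-t^2/2}\frac{dt}{t}\\
&=\frac{e^{x^2/2}}{2}\int_{x/2}^{3x/2}(1-e^{-tx})^2e^{-(t-x)^2/2}\frac{dt}{t}
\ \ge\ F_*:=\sqrt{\frac\pi2}\,\frac{\kappa(x)e^{x^2/2}}{x}.
\end{align*}
In the last step we paired $t$ with $2x-t$ and used $1/t+1/(2x-t)\ge2/x$. By (\ref{EF}) and Markov's inequality,
\[
\PP\Big(\frac{|S_n|}{\sqrt{V_n}}\ge x\Big)\le\frac{2(\ln x+2)^2-1}{F_*}+\PP(0<V_n<v).
\]

It remains to choose $v$. The function $\psi$ is continuous and vanishes at infinity. If $\psi(v)=x^2$ for some $v>0$, then for this $v$ and $x\ge2$,
\[
\PP(V_n<v)\le e\,\EE e^{-V_n/v}=e(1-x^2/n)^n\le e^{1-x^2}\le1/F_* .
\]
Otherwise (\ref{v}) holds for every $v>0$, and we let $v\to0$. In both cases (\ref{main}) follows. The last assertion holds because $\kappa(3)>0.84$. \qed

\subsection{Proof of Theorem \ref{sharp}}

All our examples rest on the following lemma. It allows the regressors to be chosen freely on a decreasing sequence of events, provided that no string of regressors is used more often than the i.i.d.\ law permits.

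\begin{lemma}\label{complete}
Let $(\mathfrak G_k)$ be a filtration. Suppose that $\phi'_k$ and $\varepsilon_1,\ldots,\varepsilon_{k-1}$ are $\mathfrak G_k$-measurable, and that $\varepsilon_k$ has law $\gamma$ and is independent of $\mathfrak G_k$. Let $A_k\in\mathfrak G_k$ be decreasing events such that
\begin{equation}\label{dom}
\PP\big(A_k\cap\{(\phi'_1,\ldots,\phi'_k)\in\cdot\,\}\big)\le\mu^{\otimes k}(\cdot),\qquad k\ge1.
\end{equation}
Then, on an extension of the probability space, there is a $(\mu,\gamma)$-scheme $(\phi_k,\varepsilon_k)$ with $\phi_k=\phi_k'$ on $A_k$.
\end{lemma}

\begin{proof}
Let $\rho_k\le1$ be the density of the left-hand side of (\ref{dom}) with respect to $\mu^{\otimes k}$. For $u\in\mathbb R^{k-1}$ put $d_k(u)=\int(1-\rho_k(u,t))\mu(dt)$. On $A_k$ set $\phi_k=\phi'_k$. On $A_k^c$, when $(\phi_1,\ldots,\phi_{k-1})=u$, use fresh randomness to draw $\phi_k$ from $(1-\rho_k(u,t))\mu(dt)/d_k(u)$, or from $\mu$ if $d_k(u)=0$.

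Suppose that $(\phi_1,\ldots,\phi_{k-1})$ has law $\mu^{\otimes(k-1)}$. On $A_k$ this vector equals $(\phi'_1,\ldots,\phi'_{k-1})$, so its law restricted to $A_k$ has density $1-d_k$. Its law restricted to $A_k^c$ thus has density $d_k$. It follows that $(\phi_1,\ldots,\phi_k)$ has density $\rho_k+(1-\rho_k)=1$, and (i) holds by induction. Condition (ii) holds because $\varepsilon_k$ is independent of the $\sigma$-field generated by $\mathfrak G_k$ and the fresh randomness.
\end{proof}

Next we show how to bring the statistic from a level $w$ to the level $x$ with few observations. Let $x$ be large and $\ln x\le w\le x/\ln x$. All estimates below are uniform in $w$. Put
\[
a=\sqrt{\ln x},\qquad m=\lceil x^{5/2}\rceil,\qquad t_0=\lceil x^2/(4w^2)\rceil,\qquad\Delta=t_0/m .
\]
Under $\PP_w$, let $(W_t)_{t\ge1}$ be a Brownian motion with $W_1=w$, and let $Y_t=W_t/\sqrt t$. We first observe $Y_{t_0}$, and say that the path \emph{passes} if $|Y_{t_0}-x/2|\le x/a$. If it passes, we put $T=t_0x^2/Y_{t_0}^2$ and observe it at all multiples of $\Delta$ in
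\[
[\,T(1-x^{-3/4}),\ T(1+x^{-3/4})\,].
\]
Let $\tau$ be the first of these times at which $x<Y_t\le x+x^{-9/8}$. Put $\tau=\infty$ if there is no such time or the path does not pass.

For a path that passes, $T\sim4t_0\sim x^2/w^2$. So there are at most $9x^{7/4}$ observations, and the gaps between them, starting from time $1$, are multiples of $1/m$ not exceeding $x^2$.

\begin{lemma}\label{climb}
For large $x$,
\[
\PP_w(\text{the path passes})\le e^{-x^2/10},\qquad
\PP_w(\tau<\infty)\ge(1-o(1))\,\frac xw\,e^{(w^2-x^2)/2}.
\]
\end{lemma}

\begin{proof}
The variable $Y_{t_0}$ is normal with mean $o(x)$ and variance at most $1$. This gives the first bound.

For the second we average over drifts, as in \cite{LS77}. For $|\lambda-w|\le a$, let $\PP_{w,\lambda}$ give $W$ the drift $\lambda$, and put $N_t=W_t-\lambda t$. With $\PP_{w,\lambda}$-probability $1-o(1)$, uniformly in $\lambda$, we have
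\[
\sup_{1\le t\le5t_0}|N_t|\le2a\sqrt{t_0},\qquad
\max_{m\le j<5m}|N_{(j+1)\Delta}-N_{j\Delta}|\le\sqrt\Delta\,\ln x .
\]
These follow from the reflection principle and a union bound. Suppose that both hold. Then $Y_t=\lambda\sqrt t+O(a)$ on $[t_0,5t_0]$. Since $|\lambda\sqrt{t_0}-x/2|\le(1+o(1))x/(2a)$, the path passes. On the same interval,
\[
Y_t=Y_{t_0}\sqrt{t/t_0}+O(a)=x\sqrt{t/T}+O(a).
\]
Hence $Y_t<x$ at the first observation after $t_0$, and $Y_t>x$ at the last one. As $W$ is positive on this interval, a step of length $\Delta$ increases $Y$ by at most
\[
\frac{\lambda\Delta+\sqrt\Delta\ln x}{\sqrt{t_0}}\le x^{-3/2}+x^{-5/4}\ln x\le x^{-9/8}.
\]
Thus $\tau<\infty$. By Girsanov's theorem,
\[
1-o(1)=\PP_{w,\lambda}(\tau<\infty)=\EE_w\big[e^{\lambda(W_\tau-w)-\lambda^2(\tau-1)/2};\ \tau<\infty\big].
\]
Multiply by $e^{\lambda w-\lambda^2/2}/\sqrt{2\pi}$ and integrate over $|\lambda-w|\le a$. On the right, extend the integral to all of $\mathbb R$. This gives
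\[
(1-o(1))e^{w^2/2}\le\EE_w\big[\tau^{-1/2}e^{Y_\tau^2/2};\ \tau<\infty\big]\le(1+o(1))\frac wx\,e^{x^2/2}\,\PP_w(\tau<\infty).\qedhere
\]
\end{proof}

By Theorem \ref{upper}, only the lower bound in Theorem \ref{sharp} remains to be proved.

\emph{The law of the regressors.} Let $n=\lfloor x^2/(\ln x)^2\rfloor$, $K=n^2$ and $L>1$. Define the disjoint sets
\[
\mathcal U=\{L^j:1\le j\le K\},\qquad
\mathcal V=\{-L^j\sqrt{i/m}:\ 1\le j\le K,\ 0\le i\le mx^2\},
\]
where $i$ and $j$ are integers. Let $\mu$ spread mass $1-n^{-2}$ uniformly on $\mathcal U$ and mass $n^{-2}$ uniformly on $\mathcal V$. For large $x$, each point of $\mathcal V$ has mass at least $x^{-13}$.

\emph{The feedback.} Let the $\varepsilon_k$ be i.i.d.\ standard normal. Independently of them, let $j_1,j_2,\ldots$ be i.i.d.\ uniform on $\{1,\ldots,K\}$. Let $\zeta$ be the first $k\le n/2$ such that
\[
j_k>j_i\ \text{ for all } i<k\qquad\text{and}\qquad\ln x\le|\varepsilon_k|\le x/\ln x,
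\]
with $\zeta=\infty$ if there is none. For $k\le\zeta$ put $\phi'_k=L^{j_k}$.

After time $\zeta$, carry out the observations described above with $w=|\varepsilon_\zeta|$, using the regressor $-L^{j_\zeta}\sqrt s$ for a gap of length $s$. More precisely, the sum
\[
\operatorname{sign}(\varepsilon_\zeta)\,L^{-j_\zeta}\sum_{i=\zeta}^k\phi'_i\varepsilon_i
\]
plays the role of $W_t$ at $t=L^{-2j_\zeta}\sum_{i=\zeta}^k(\phi_i')^2$. It has the correct Gaussian transitions. Once $\tau$ is reached or the observations end, all further regressors are $0$. This happens before time $n$, because $9x^{7/4}<n/2$.

Let $A$ be an event of probability $(1-n^{-2})^n$, independent of everything else. For $k\le n$, let $A_k$ be $A$ minus the event that $k\ge\zeta+2$ and the path did not pass. For $k>n$, let $A_k=\emptyset$. Let $\mathfrak G_k$ be generated by $A$, all the $j_i$, and $\varepsilon_1,\ldots,\varepsilon_{k-1}$.

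\emph{Verification of (\ref{dom}).} A string $(\phi'_1,\ldots,\phi'_k)$ consists of $l$ points of $\mathcal U$ followed by $k-l$ points of $\mathcal V$, and $\zeta=l$ if $k>l$. The probability that a given string occurs together with $A_k$ is at most $(1-n^{-2})^nK^{-l}$ times
\[
\begin{cases}
1,&k=l,\\
\PP(|\varepsilon_l|\ge\ln x)\le x^{-13},&k=l+1,\\
e^{-x^2/10}\le x^{-13n},&l+2\le k\le n.
\end{cases}
\]
This proves (\ref{dom}) for large $x$. Lemma \ref{complete} now provides a scheme.

\emph{The probability of success.} Let $E=A\cap\{\zeta<\infty,\ \tau<\infty\}$. Then $E\subseteq A_n$, and $E$ does not depend on $L$. The probability that $j_k$ is a strict record is at least $1/k-1/K$. Independently of this, all earlier $|\varepsilon_i|$ are below $\ln x$ with probability $1-o(1)$. By Lemma \ref{climb},
\begin{align*}
\PP(E)&\ge(1-o(1))\sum_{k\le n/2}\frac1k\int_{\ln x}^{x/\ln x}\frac{2e^{-w^2/2}}{\sqrt{2\pi}}\;\frac xw\,e^{(w^2-x^2)/2}\,dw\\
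&=(1-o(1))\sqrt{\frac8\pi}\;x(\ln x)^2e^{-x^2/2}.
\end{align*}
Finally, fix $x$ and let $L\to\infty$. The regressors before time $\zeta$ become negligible relative to $\phi'_\zeta$. So, on $E$, the statistic $|S_n|/\sqrt{V_n}$ converges to $Y_\tau>x$. Fatou's lemma shows that the supremum in the theorem is at least $\PP(E)$. \qed

\subsection{Proof of Theorem \ref{cramer}}

Suppose that $\int G_\lambda^{\,p-1}d\mu<\infty$. The product $U=\prod_{k\le n}e^{\lambda g(\phi_k,\varepsilon_k)}/G_\lambda(\phi_k)$ has mean $1$ by (ii). On the event in (\ref{holder}) we have $U\prod_{k\le n}G_\lambda(\phi_k)\ge1$. By H\"older's inequality and (i), the probability of this event is at most
\[
\EE\Big(U\prod_{k\le n}G_\lambda(\phi_k)\Big)^{1-1/p}\le\Big(\int G_\lambda^{\,p-1}d\mu\Big)^{n/p}.
\]
This proves (\ref{holder}).

For the converse, take $Q\in\mathcal C$ with first marginal $\nu$. Write $r=d\nu/d\mu\le C$, $q=dQ/d(\nu\otimes\gamma)$, and
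\[
\alpha_k=\sum_{i=1}^k\ln r(\phi_i),\qquad\beta_k=\sum_{i=1}^k\ln q(\phi_i,\varepsilon_i).
\]
Let $\QQ$ be the measure under which the pairs $(\phi_i,\varepsilon_i)$ are i.i.d.\ with law $Q$.

\begin{lemma}\label{tilt}
There is a $(\mu,\gamma)$-scheme such that, for all $n$ and all events $E$ determined by the first $n$ pairs,
\[
\PP(E)\ge C^{-1}\,\EE_{\QQ}\Big[\exp\Big\{-\max_{0\le j\le n}(\alpha_j+\beta_n-\beta_j)\Big\};\ E\Big].
\]
\end{lemma}

\begin{proof}
Let $(\phi'_k,\varepsilon_k)$ be i.i.d.\ with law $\nu\otimes\gamma$, and let $\eta$ be an independent uniform variable on $[0,1]$. Put
\[
R_k=\min_{0\le j\le k}\ \prod_{i=1}^j\frac{q(\phi'_i,\varepsilon_i)}{r(\phi'_i)}\le1,\qquad A_k=\{\eta\le R_{k-1}/C\}.
\]
These events decrease. Bound $R_{k-1}$ by the product with $j=k-1$, and use $\int q(u,e)\gamma(de)=1$ for $\nu$-almost every $u$. We get
\[
\PP(A_k\,|\,\phi'_1,\ldots,\phi'_k)\le C^{-1}\prod_{i<k}r(\phi'_i)^{-1}.
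\]
So the left-hand side of (\ref{dom}) has density at most $r(u_k)/C\le1$ at $(u_1,\ldots,u_k)$, and Lemma \ref{complete} applies. The law of the first $n$ pairs of the resulting scheme dominates the measure $C^{-1}R_n\,(\nu\otimes\gamma)^{\otimes n}$. This in turn dominates $C^{-1}R_ne^{-\beta_n}Q^{\otimes n}$, which is the claim.
\end{proof}

Let $J$ denote the infimum in (\ref{var}). It is finite, since we may take for $Q$ the law $\mu\otimes\gamma$ conditioned on $\{0<g\le N\}$ for large $N$. If $Q\in\mathcal C$ and $\int g\,dQ>0$, the strong law of large numbers shows that, $\QQ$-almost surely, $\sum_{k\le n}g(\phi_k,\varepsilon_k)>0$ for large $n$ and
\[
\frac1n\max_{0\le j\le n}(\alpha_j+\beta_n-\beta_j)\to\max\big(H_1(Q),H_2(Q)\big).
\]
Apply Lemma \ref{tilt} along a minimizing sequence $Q_1,Q_2,\ldots$, and mix the resulting schemes with weights $2^{-i}$. A mixture of $(\mu,\gamma)$-schemes is a $(\mu,\gamma)$-scheme. For this mixture the probability in (\ref{holder}) is at least $e^{-nJ-o(n)}$. Hence $I\le J$, and it remains to prove that $I\ge J$.

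The set $\mathcal C$ is convex, and so are $H_1$ and $H_2$, by the joint convexity of relative entropy. Consider the points $s\in\mathbb R^3$ such that, for some $Q\in\mathcal C$,
\[
s_1>H_1(Q)-J,\qquad s_2>H_2(Q)-J,\qquad s_3>-\int g\,dQ .
\]
They form an open convex set that does not contain $0$. By separation, there are $c_1,c_2,c_3\ge0$, not all zero, such that
\[
c_1H_1(Q)+c_2H_2(Q)-c_3\int g\,dQ\ge(c_1+c_2)J,\qquad Q\in\mathcal C .
\]
Some $Q\in\mathcal C$ has $\int g\,dQ>0$, so $c_1+c_2>0$ and we may assume that $c_1+c_2=1$. For $\delta>0$, add $\delta(H_1+H_2)\ge0$ to the left-hand side. With $p=(1+2\delta)/(c_1+\delta)>1$ and $\lambda=c_3/(c_2+\delta)$, we obtain
\begin{equation}\label{dual}
H_1(Q)+(p-1)\Big(H_2(Q)-\lambda\int g\,dQ\Big)\ge\frac{pJ}{1+2\delta}.
\end{equation}
For large $N$, let $G_{\lambda,N}(u)=\int e^{\lambda g}1_{\{|g|\le N\}}d\gamma$ and $Z_N=\int G_{\lambda,N}^{\,p-1}d\mu$. Define $Q$ by
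\[
r=G_{\lambda,N}^{\,p-1}/Z_N,\qquad q=e^{\lambda g}1_{\{|g|\le N\}}/G_{\lambda,N}.
\]
Then $Q\in\mathcal C$, because $G_{\lambda,N}$ and $G_{\lambda,N}^{\,p-1}\ln G_{\lambda,N}$ are bounded. For this $Q$ the left-hand side of (\ref{dual}) equals $-\ln Z_N$. Letting $N\to\infty$ gives $I\ge J/(1+2\delta)$ by monotone convergence. Since $\delta$ is arbitrary, $I\ge J$. \qed

\subsection{Proof of Theorem \ref{poly}}

We need two more lemmas. The first identifies the best tilt of the regressors.

\begin{lemma}\label{nu}
Let $h$ be finite and positive $\mu$-almost everywhere, and put
\[
I_h=\sup_{p>1}\Big(-\frac1p\ln\int e^{-(p-1)h}d\mu\Big).
\]
There is a law $\nu$ with bounded density $r=d\nu/d\mu$ such that $H(\nu|\mu)\le I_h$, $\int h\,d\nu=I_h$, $h\in L^2(\nu)$, and $\ln r$ is $\nu$-almost surely an affine function of $h$.
\end{lemma}

\begin{proof}
Let $\Lambda(s)=-\ln\int e^{-sh}d\mu$, so that $I_h=\sup_{s>0}\Lambda(s)/(1+s)>0$. If the supremum is attained at $s$, then $\Lambda'(s)=I_h$. In this case take $r=e^{\Lambda(s)-sh}$. Then $\int h\,d\nu=\Lambda'(s)=I_h$ and $H(\nu|\mu)=\Lambda(s)-s\Lambda'(s)=I_h$.

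Otherwise the supremum is approached as $s\to\infty$, and $I_h$ is the essential infimum of $h$. The bound $\Lambda(s)\le(1+s)I_h$ reads $\int e^{-s(h-I_h)}d\mu\ge e^{-I_h}$. Letting $s\to\infty$ gives $\mu(h=I_h)\ge e^{-I_h}$, and we take $\nu=\mu(\,\cdot\,|\,h=I_h)$.
\end{proof}

The second is a standard weak form of the local limit theorem (compare \cite{S65}). It needs no lattice assumption.

\begin{lemma}\label{local}
Let $(\Sigma_n)$ be a centered random walk in $\mathbb R^d$ whose steps have a finite nonsingular covariance matrix. There is $K>0$ such that, for every $z\in\mathbb R^d$,
\[
\liminf_{n\to\infty}n^{d/2}\,\PP(|\Sigma_n-z|\le K)>0.
\]
\end{lemma}

\begin{proof}
Choose $c,\delta>0$ such that $|\EE e^{i\langle t,\Sigma_1\rangle}|\le e^{-c|t|^2}$ for $|t|\le\delta$. Take a nonzero Schwartz function $\psi_0\ge0$ whose Fourier transform is supported in this ball. For large $K$, the function $\psi(u)=(K^2-|u|^2)\psi_0(u)$ has positive integral. Its Fourier transform is supported in the same ball. By Fourier inversion and dominated convergence, $n^{d/2}\EE\psi(\Sigma_n-z)$ converges to a positive multiple of $\int\psi$. Since $\psi$ is bounded and is nonpositive for $|u|>K$, the lemma follows.
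\end{proof}

Apply Lemma \ref{nu} with $h(u)=x^2u^2/2$. The infimum in Theorem \ref{poly} equals $e^{-nI_h}$. Under $Q$, let $u$ have law $\nu$, and given $u$ let $e$ have law $N(xu,1)$. With $g(u,e)=ue-xu^2$, we have
\[
\ln q=xg+h,\qquad\int g\,dQ=0,\qquad H_1(Q)\le H_2(Q)=I_h .
\]
Under $\QQ$, the walk
\[
\Sigma_n=\sum_{k=1}^n\big(g(\phi_k,\varepsilon_k),\ h(\phi_k)-I_h\big)
\]
is centered and square integrable. Its coordinates are uncorrelated, and the first is nondegenerate. Apply Lemma \ref{local}, in dimension one if the second coordinate vanishes. For some $K$ and $c_0>0$, the event $E_n=\{|\Sigma_n-(K,0)|\le K\}$ satisfies $\QQ(E_n)\ge c_0/n$ for large $n$. Both $\alpha_n-nH_1(Q)$ and $\beta_n-nH_2(Q)$ are fixed linear functions of $\Sigma_n$. Therefore, on $E_n$,
\[
S_n\ge xV_n\qquad\text{and}\qquad\max(\alpha_n,\beta_n)\le nI_h+O(1).
\]

We finish with the cyclic shift argument of \cite{Sp56}. Let $\delta_j=\alpha_j-\beta_j$. Rotate the $n$ pairs so that they start just after an index maximizing $\delta_j-j\delta_n/n$. The rotated sequence belongs to the event
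\[
E_n'=\{\delta_j\le j\delta_n/n\ \text{ for all }j\le n\}.
\]
Rotations preserve $Q^{\otimes n}$ and $E_n$, so $\QQ(E_n\cap E'_n)\ge\QQ(E_n)/n\ge c_0/n^2$. On $E_n'$ we have $\max_j(\alpha_j+\beta_n-\beta_j)\le\max(\alpha_n,\beta_n)$. Lemma \ref{tilt} now gives $\PP(S_n\ge xV_n)\ge cn^{-2}e^{-nI_h}$. \qed

\subsection{Proof of Theorem \ref{bdd}}

Bennett's lemma (see \cite[Lemma 2]{H63}) states that, for $t\ge0$ and any centered $\varepsilon\le y$ with variance $\sigma^2$,
\[
\EE e^{t\varepsilon}\le\frac{\sigma^2e^{ty}+y^2e^{-t\sigma^2/y}}{\sigma^2+y^2}.
\]
Equality holds for the centered law on $\{-\sigma^2/y,\,y\}$. So, for $g(u,e)=ue-xu^2$, we have $G_\lambda\le G_\lambda^*$, with equality for this two-point law. For that law, $\PP(x\phi_1<y)>0$ implies $(\mu\otimes\gamma)(g>0)>0$. Both assertions now follow from Theorem \ref{cramer}, since the proof of (\ref{holder}) does not use the positivity assumption. \qed

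\subsection{Proof of Theorem \ref{dvz}}

Let $\gamma$ be uniform on $[0,1]^m$. Given a $(\mu,\gamma)$-scheme, build a martingale in blocks of $m$ steps. The value $\phi_k=u$ is revealed just before block $k$. Put $s=u/m$. The coordinates of $\varepsilon_k$ are then used one at a time to generate differences equal to $y$ with probability $t_u=s/(s+y^2)$, and to $-s/y$ otherwise. Each difference has conditional mean $0$ and conditional variance $s$. Hence $B_{nm}(y)=\sum_{k\le n}\phi_k$. Let $g$ be the sum of the differences in a block minus $xu$.

Take $\nu$ from Lemma \ref{nu} with $h(u)=f(x,y)u$. The infimum in Theorem \ref{dvz} equals $e^{-nI_h}$. Fix $x'>x$, and let $m$ be large. Define $Q$ by drawing $u$ from $\nu$ and reweighting each coordinate independently, so that the corresponding difference equals $y$ with probability $t'_u=(1+x'y)t_u$. Each difference then has mean $x's$, and so $\int g\,dQ>0$. Since $u$ is bounded, as $m\to\infty$,
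\[
H_2(Q)=\int m\Big(t'_u\ln\frac{t'_u}{t_u}+(1-t'_u)\ln\frac{1-t'_u}{1-t_u}\Big)\nu(du)\ \longrightarrow\ f(x',y)\int u\,\nu(du).
\]
For $x'$ close to $x$ and $m$ large, we therefore have $\max(H_1(Q),H_2(Q))\le I_h+\delta/2$. Theorem \ref{cramer} gives a scheme with $\PP(S_{nm}\ge xB_{nm}(y))\ge e^{-n(I_h+\delta)}$ for all large $n$. \qed

\begin{thebibliography}{99}
\bibitem{BT08} B. Bercu and A. Touati, Exponential inequalities for self-normalized martingales with applications, \emph{Ann. Appl. Probab.} 18 (2008), 1848--1869.
\bibitem{CQRZ26} F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy, Self-normalized martingales and uniform regret bounds for linear regression, arXiv:2605.01628.
\bibitem{D99} V. H. de la Pe\~na, A general class of exponential inequalities for martingales and ratios, \emph{Ann. Probab.} 27 (1999), 537--564.
\bibitem{DKL04} V. H. de la Pe\~na, M. J. Klass and T. L. Lai, Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws, \emph{Ann. Probab.} 32 (2004), 1902--1933.
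\bibitem{DV01} K. Dzhaparidze and J. H. van Zanten, On Bernstein-type inequalities for martingales, \emph{Stochastic Process. Appl.} 93 (2001), 109--117.
\bibitem{E69} B. Efron, Student's $t$-test under symmetry conditions, \emph{J. Amer. Statist. Assoc.} 64 (1969), 1278--1302.
\bibitem{FW19} X. Fan and S. Wang, Bernstein type inequalities for self-normalized martingales with applications, \emph{Statistics} 53 (2019), 245--260.
\bibitem{H63} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{LS77} T. L. Lai and D. Siegmund, A nonlinear renewal theory with applications to sequential analysis I, \emph{Ann. Statist.} 5 (1977), 946--954.
\bibitem{LS00} R. Liptser and V. Spokoiny, Deviation probability bound for martingales with applications to statistical estimation, \emph{Statist. Probab. Lett.} 46 (2000), 347--357.
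\bibitem{RS70} H. Robbins and D. Siegmund, Boundary crossing probabilities for the Wiener process and sample sums, \emph{Ann. Math. Statist.} 41 (1970), 1410--1429.
\bibitem{Sp56} F. Spitzer, A combinatorial lemma and its application to probability theory, \emph{Trans. Amer. Math. Soc.} 82 (1956), 323--339.
\bibitem{S65} C. Stone, A local limit theorem for nonlattice multi-dimensional distribution functions, \emph{Ann. Math. Statist.} 36 (1965), 546--551.
\bibitem{Y19} L. Yu, Asymptotics for Strassen's optimal transport problem, arXiv:1912.02051.
\bibitem{YT19} L. Yu and V. Y. F. Tan, Asymptotic coupling and its applications in information theory, arXiv:1712.06804.
\bibitem{Z20} W. Zhang, Dzhaparidze--van Zanten type inequalities for self-normalized martingales, arXiv preprint, May 2020.
\end{thebibliography}

\end{document}
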